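# Convergence Exponents of the Center-Free Method for Resource Allocation without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the center-free method, the nodes of a network exchange a fixed amount of resource according to weighted differences of their marginal costs. Xiao and Boyd showed that for strongly convex costs the edge weights need not be symmetric, and need not have the natural (negative) sign. We ask what this freedom costs when the costs are only smooth and convex. We look for error bounds of order $t^{-\beta}$ times the squared initial distance, with a constant polynomial in the network size and the inverse spectral gap.

For one resource, we show that an additional $\ell_p$ contraction condition on the weights, with $1\le p<2$, gives $\beta=2/p-1$. Suppose next that each positive edge weight is at most $(b-1)/(b+1)$ times the magnitude of a negative weight on the reverse edge. In the limit of small steps, the best exponent is then exactly $1/b$ for one-sided costs, such as overload penalties with sufficient total capacity. For general convex costs it lies between $5/(6b)$ and $1/b$, and we determine it exactly when the weights may vary in time. For two resources with jointly convex costs, no positive exponent is attainable, even on a directed ring with fixed weights of the natural sign.

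**Key words:** distributed optimization, resource allocation, weighted gradient method, sublinear convergence, lower bounds.

## 1 Introduction

A network of $n$ nodes is to solve

$$
\text{minimize}\quad f(x)=\sum_i f_i(x_i)\qquad\text{subject to}\quad \sum_i x_i=c. \tag{1}
$$

The variables $x_i$ are scalars, except in §5.2. Each $f_i$ is convex, and is scaled so that its derivative is 1-Lipschitz. We assume that an optimal point $x^\star$ exists, and write $\nabla f(x^\star)=\nu\mathbf 1$.

We call the costs *one-sided* if $f_i'\ge\nu$ everywhere, for all $i$. The standard example is load balancing in which each node pays a convex penalty for exceeding its capacity, and the total capacity suffices.

### 1.1 The question and the results

From a feasible $x(0)$, the center-free method iterates

$$
x(t+1)=x(t)-W\nabla f(x(t)),\qquad \mathbf 1^TW=0,\quad W\mathbf 1=0, \tag{2}
$$

where the off-diagonal entries of $W$ are supported on the edges. Let $F(t)=f(x(t))-f(x^\star)$. Let $\lambda$ be the smallest eigenvalue of $W+W^T-W^TW$ on $\mathbf 1^\perp$. We call $\lambda$ the spectral gap, and always assume $\lambda>0$.

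Xiao and Boyd [XB06] proved that $F(t)\le(1-l\lambda)^tF(0)$ if all $f_i''\ge l>0$. Their condition $\lambda>0$ allows nonsymmetric weights. It also allows positive edge weights, which move resource toward higher marginal cost. The best weights in their numerical example have both features.

As they point out, the condition does not involve $l$. This suggests a question: *what rate do such weights guarantee uniformly in $l$?*

Call an exponent $\beta$ *attainable* for a class of weights and costs if, throughout the class,

$$
F(t)\le \mathrm{poly}(n,1/\lambda)\,\|x(0)-x^\star\|^2\,t^{-\beta},\qquad t\ge1. \tag{3}
$$

For symmetric $W\preceq I$, the method is gradient descent in the metric $W^\dagger$. The usual analysis gives $F(t)\le\|x(0)-x^\star\|_2^2/(\lambda t)$, whatever the signs of the weights and the number of resources. Without symmetry, both of these matter.

We measure positive weights by a number $b\ge1$ such that

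$$
|W_{ij}|+|W_{ji}|\le -b\,(W_{ij}+W_{ji}),\qquad i\ne j. \tag{4}
$$

Equivalently, each positive $W_{ij}$ is at most $(b-1)/(b+1)$ times $-W_{ji}$. The value $b=1$ means that no edge weight is positive. We measure the step size by

$$
h=\max_i\sum_{j\ne i}|W_{ij}|.
$$

Finally, define

$$
\rho(\beta)=\sup_{\tau>0}\frac{\beta\sinh\tau+\sinh\beta\tau}{\cosh\tau+\cosh\beta\tau},\qquad \beta^\star(b)=\rho^{-1}(1/b). \tag{5}
$$

We will see that $5/(6b)<\beta^\star(b)<1/b$ for $b>1$. Our results are as follows.

| Weights | Costs | Supremum of attainable exponents |
|---|---|---|
| $b=1$, $h\le1$ | one resource, convex | at least $1$ |
| $b>1$, small steps, fixed or time-varying | one resource, one-sided | exactly $1/b$ |
| $b>1$, small steps, time-varying | one resource, convex | exactly $\beta^\star(b)$ |
| $b>1$, small steps, fixed | one resource, convex | in $[\beta^\star(b),\,1/b]$ |
| $b=1$, fixed, directed ring | two resources, jointly convex | exactly $0$ |

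Here "small steps" means that $h$ is below a threshold depending only on $b$ and the exponent sought. The lower bounds hold for arbitrarily small steps. In particular, the worst-case number of iterations for accuracy $\epsilon$ with one-sided costs scales like $\epsilon^{-b}$. The exponent starts to deteriorate as soon as a weight changes sign.

### 1.2 Previous work

Ho, Servi and Suri [HSS80] introduced the method, with symmetric nonpositive edge weights. Both restrictions were removed in [XB06]. Costs that are not strongly convex were treated by Lakshmanan and de Farias [LdF08], and by Doan and Olshevsky [DO17], who obtain an $O(1/t)$ rate with quadratic dependence on $n$. These analyses use symmetric weights. Other algorithms add auxiliary variables to obtain better rates or to handle directed networks [NOS17, ZYC19].

A standard argument gives $F(t)\le 2D^2/(\lambda t)$ for any $W$ with $\lambda>0$. Here $D$ is the largest distance from a point of the initial sublevel set to the optimal set. But $D$ is not controlled by the initial distance, and in our examples it is at least exponential in $n$.

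One can also regard (2) as gradient descent with a relative error; see [VG25] for bounds on the gradient norm in that model. This viewpoint ignores the signs of the weights and the separability of the costs. It cannot distinguish the first row of the table from the last.

Our upper bounds borrow from the numerical analysis of scalar conservation laws, where $b$ corresponds to the cell Péclet number. The Lyapunov functions of §2 are entropies in the sense of Kruzhkov [Kru70], adapted to a heterogeneous flux as in [AP05]. The case $p=1$ is analogous to the $\ell_1$ stability of monotone schemes [CM80]. The edgewise comparison in §3 follows Tadmor's approach to entropy stability [Tad87].

The example in §5.2 was suggested by the scarcity of entropies for systems of conservation laws. It uses Rockafellar's construction of a convex function from its subgradients [Roc66], and the reduction from smooth to nonsmooth interpolation in [THG17].

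### 1.3 Outline

In §2 we derive a rate from an $\ell_p$ condition on $W$, and in §3 we verify that condition from (4). In §4 we prove a matching lower bound on a ring. Time-varying weights and two resources are treated in §5, and §6 lists what remains open.

## 2 Convergence conditions

The condition $\lambda>0$ says that $I-W$ is a strict $\ell_2$ contraction on $\mathbf 1^\perp$. We add a condition in a second norm.

**Theorem 1** *Let $1\le p<2$ and $\beta=2/p-1$. Suppose that $\lambda>0$ and*

$$
\|(I-W)y\|_p\le\|y\|_p \tag{6}
$$

*for all $y$. Then*

$$
F(t)\le\|x(0)-x^\star\|_p^2\left(\frac4{\lambda t}\right)^{\beta}. \tag{7}
$$

*For one-sided costs, (6) is needed only for $y\ge0$. The result also holds for time-varying weights, if each $W(t)$ satisfies (6) and has spectral gap at least $\lambda$.*

**Proof.** Put $\gamma=p-1$, $\varphi(v)=\operatorname{sgn}(v)|v|^\gamma$ and $\psi(v)=|v|^p/p$. Let $g_i=f_i'-\nu$ and $y_i=g_i(x_i)$, so that one step of (2) changes $x$ by $-Wy$. Define

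$$
\Phi(x)=\sum_i\int_{x_i^\star}^{x_i}\varphi(g_i(s))\,ds .
$$

We have $g_i(x_i+s)\le y_i+s$ for $s\ge0$, and the reverse inequality for $s\le0$. Since $\varphi$ is nondecreasing, every displacement $d$ satisfies

$$
\Phi(x+d)-\Phi(x)\le\sum_i\big(\psi(y_i+d_i)-\psi(y_i)\big). \tag{8}
$$

Taking $d=-Wy$ and using (6) shows that $\Phi(x(t))$ is nonincreasing. (For one-sided costs, $y\ge0$ at all times.) Applying (8) at $x^\star$ then gives

$$
\Phi(x(t))\le\Phi(x(0))\le R^p,\qquad R=\|x(0)-x^\star\|_p .
$$

Inequality (8) also holds for $p=2$, in which case $\Phi=f-f(x^\star)$ on the feasible set. This is the descent inequality of [XB06]:

$$
F(t)-F(t+1)\ge\tfrac12\,y^T(W+W^T-W^TW)y\ge\tfrac\lambda4\big(\max_iy_i-\min_iy_i\big)^2 .
$$

Because $\mathbf 1^T(x-x^\star)=0$, some $y_i$ is nonnegative and some is nonpositive. So the right side is at least $\lambda\|y\|_\infty^2/4$.

Between $x_i^\star$ and $x_i$ we have $|g_i|\le|y_i|$. Hence

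$$
F(t)\le\|y\|_\infty^{1-\gamma}\,\Phi(x(t))\le\|y\|_\infty^{2-p}R^p.
$$

Since $2/(2-p)=1+1/\beta$, the last two estimates give

$$
F(t)-F(t+1)\ge\tfrac\lambda4R^{-2/\beta}F(t)^{1+1/\beta}.
$$

By convexity of $s\mapsto s^{-1/\beta}$, the quantity $F(t)^{-1/\beta}$ grows by at least $\lambda R^{-2/\beta}/(4\beta)$ per step, as long as $F>0$. Summing and using $\beta\le1$ gives (7). $\square$

**Remark** The columns of $I-W$ sum to one. For $p=1$, condition (6) therefore says that $I-W$ is entrywise nonnegative, which means $b=1$ and $h\le1$. Thus the sign condition of [HSS80] gives a $1/t$ rate without any symmetry.

## 3 A simple condition on the edges

We first record the properties of the function $\rho$ in (5).

**Lemma 1** *The function $\rho$ is continuous and strictly increasing from $[0,1]$ onto itself. For $0<\beta<1$, it satisfies $\beta<\rho(\beta)<6\beta/5$.*

**Proof.** Put $A=(1+\beta)\tau/2$, $B=(1-\beta)\tau/2$ and $g(v)=v\tanh v$. By the addition formulas, the quotient in (5) equals

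$$
\big(g(A)-g(B)\big)/\tau. \tag{9}
$$

On $(0,\infty)$ the derivative $g'$ is positive. It is largest at the root $v_0$ of $v\tanh v=1$, where it equals $v_0$. We have $v_0<6/5$, because $e^{2.4}>11$.

The derivative of (9) in $\beta$ therefore lies in $(0,v_0]$. This gives continuity and the upper bound. Also $\rho(0)=0$ and $\rho(1)=\sup_\tau\tanh\tau=1$.

Let $0<\beta<1$. The quotient tends to $0$ as $\tau\to0$. As $\tau\to\infty$ it tends to $\beta$ from above, since $v-g(v)=2v/(e^{2v}+1)$ is eventually decreasing. So the supremum exceeds $\beta$ and is attained. Attainment gives strict monotonicity. $\square$

**Theorem 2** *Let $0<\beta<1$, $p=2/(1+\beta)$ and $\gamma=p-1$. Suppose $W$ satisfies (4).*

*(a) If $\rho(\beta)+8h^\gamma/\gamma\le1/b$, then (6) holds for all $y$.*

*(b) If $\beta+8h^\gamma/\gamma\le1/b$, then (6) holds for all $y\ge0$.*

*Consequently, if $\lambda>0$ and $h$ is small enough in terms of $b$ and $\beta$, then (7) holds for each $\beta<\beta^\star(b)$. For one-sided costs it holds for each $\beta<1/b$.*

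**Proof.** For $i\ne j$ let

$$
s_{ij}=-(W_{ij}+W_{ji})/2,\qquad k_{ij}=(W_{ij}-W_{ji})/2.
$$

Condition (4) gives $s_{ij}\ge0$ and $|k_{ij}|\le bs_{ij}$. The zero row and column sums of $W$ give $\sum_jk_{ij}=0$. Write $\varphi_i=\varphi(y_i)$ and

$$
D_{ij}=(\varphi_i-\varphi_j)(y_i-y_j),\qquad
N_{ij}=\varphi_iy_j-\varphi_jy_i+\beta\big(|y_i|^p-|y_j|^p\big).
$$

Then

$$
\sum_i\varphi_i\,(Wy)_i=\sum_{i<j}\big(s_{ij}D_{ij}+k_{ij}N_{ij}\big), \tag{10}
$$

since the terms containing $\beta$ cancel by $\sum_jk_{ij}=0$.

We compare $N_{ij}$ with $D_{ij}$. If $|y_i|=|y_j|$, then $N_{ij}=0$. If $y_iy_j=0$, then $|N_{ij}|=\beta D_{ij}$. Otherwise, by symmetry and homogeneity, we may take $y_i=e^A$ and $y_j=\pm e^{-A}$, with $A$ and $B$ as in Lemma 1. Then $\varphi_i=e^B$ and $\varphi_j=\pm e^{-B}$.

For opposite signs, $N_{ij}/D_{ij}$ is the quotient in (5), so it lies in $[0,\rho(\beta)]$. For equal signs,

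$$
\frac{N_{ij}}{D_{ij}}=\frac{\beta\sinh\tau-\sinh\beta\tau}{2\sinh A\sinh B}=\frac{A\coth A-B\coth B}{\tau}\in[0,\beta],
$$

because $0\le(v\coth v)'\le1$ for $v>0$.

Let $E=\sum_{i<j}s_{ij}D_{ij}$. We have shown that (10) is at least $(1-b\rho(\beta))E$ in general, and at least $(1-b\beta)E$ if $y\ge0$.

It remains to bound the remainder $r(v,d)=\psi(v+d)-\psi(v)-\varphi(v)d$. For $d\ne0$ we have

$$
\gamma\,d^2(|v|+|d|)^{\gamma-1}\le\big(\varphi(v+d)-\varphi(v)\big)d\le4\,d^2(|v|+|d|)^{\gamma-1}. \tag{11}
$$

The left inequality follows by integrating $\varphi'$. For the right one, considering equal and opposite signs separately gives $|\varphi(v)-\varphi(w)|\le2|v-w|(|v|+|w|)^{\gamma-1}$. We then use $|v|+|v+d|\ge(|v|+|d|)/2$.

The remainder is at most the middle term of (11). Either hypothesis implies $h<1$, so

$$
r\big(y_i,\pm h(y_j-y_i)\big)\le(4/\gamma)\,h^{1+\gamma}D_{ij}.
$$

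Now $-(Wy)_i$ is a convex combination of $0$ and the numbers $\pm h(y_j-y_i)$, the latter with coefficients $|W_{ij}|/h$. Since $r(y_i,\cdot)$ is convex and vanishes at $0$,

$$
\sum_ir\big(y_i,-(Wy)_i\big)\le\frac{4h^\gamma}\gamma\sum_{i\ne j}|W_{ij}|D_{ij}\le\frac{8bh^\gamma}{\gamma}E .
$$

In both (a) and (b), this is at most (10). Hence $\sum_i\psi(y_i-(Wy)_i)\le\sum_i\psi(y_i)$, which is (6). $\square$

The gap can also be estimated from the edges. Let $S=(W+W^T)/2$, which is the Laplacian with weights $s_{ij}$. The Cauchy–Schwarz inequality gives $\|Wy\|_2^2\le2bh\,y^TSy$, so

$$
2(1-bh)S\preceq W+W^T-W^TW\preceq2S. \tag{12}
$$

Suppose $bh<1$ and the edges with $s_{ij}\ge s_0$ form a connected graph. Then $\lambda\ge2(1-bh)s_0/n^2$.

## 4 A lower bound on the ring

Call a family of instances with $n\to\infty$ *$\beta$-slow* if there are a constant $C$ and times $t_n$ such that, for all large $n$ in the family,

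$$
\|x(0)-x^\star\|_1\le C,\qquad\lambda\ge\frac1{Cn^3},\qquad t_n\ge e^{n/C},\qquad F(t_n)\ge\frac{t_n^{-\beta}}{C}.
$$

For such a family, a bound of the form (3) with exponent greater than $\beta$ would need a constant exponential in $n$. So no greater exponent is attainable.

Let $P=(b+1)/2$ and $Q=(b-1)/2$, and let $0<a<1/b^2$. On a ring, consider

$$
x_i(t+1)=x_i(t)+aP\,(y_{i-1}-y_i)+aQ\,(y_i-y_{i+1}),\qquad y_i=f_i'(x_i(t)). \tag{13}
$$

The weights are $W_{i,i-1}=-aP$, $W_{ii}=a$ and $W_{i,i+1}=aQ$. They satisfy (4), with $h=ab$ and $\lambda\ge a(1-ab^2)/n^2$. The matrix $S$ does not depend on $b$. By (12), for small $a$ the criterion of [XB06] hardly distinguishes these weights from symmetric ones.

Let $H_q$ be the convex function with $H_q(0)=0$ and $H_q'(v)=\min\{\max\{v,0\},q\}$.

**Theorem 3** *Let $b>1$, $0<a<1/b^2$ and $\beta>1/b$. There is a $\beta$-slow family with the fixed weights (13) and one-sided costs.*

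The mechanism is that a node shedding one unit of load passes $P>1$ units to its successor, and takes the difference from its predecessor. The overload grows as it travels through nodes with smaller and smaller marginal costs.

**Proof.** Number the nodes $0,\dots,N$, and fix $\sigma\in(0,1)$. Let $f_0=0$, and $f_j=H_{\sigma^j}$ for $j\ge1$. Put

$$
\omega=\frac P{1+Q\sigma}>1,\qquad T_j=(\omega/\sigma)^j .
$$

Start from $x_1(0)=\sigma+aP$ and $x_j(0)=\sigma^j$ for $j\ge2$. Choose $x_0(0)$ to make the total zero. Then $x^\star=0$ is optimal, $\nu=0$, and $\|x(0)\|_1$ is bounded independently of $N$.

At all times $y_0=0$ and $0\le y_j\le\sigma^j$. Since $P-Q=1$, for $j\ge1$ we have

$$
x_j(t+1)-x_j(t)\ge aP\,y_{j-1}-a(1+Q\sigma)\sigma^j=aP\big(y_{j-1}-\sigma^j/\omega\big).
$$

We claim that $x_j(t)\ge\sigma^j$, and hence $y_j=\sigma^j$, for all integers $t\le T_j$. For $j=1$ this follows from the choice of $x_1(0)$. If the claim holds for $j-1$, then summing the last inequality gives

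$$
x_j(t)-\sigma^j\ge aP\sigma^{j-1}\Big(\min\{t,T_{j-1}\}-\frac\sigma\omega\,t\Big). \tag{14}
$$

The right side is nonnegative for $t\le T_j$, which proves the claim.

Take $t_n=\lfloor T_{N-1}\rfloor$. By (14),

$$
F(t_n)\ge\sigma^N\big(x_N(t_n)-\sigma^N\big)\ge aP(1-\sigma/\omega)\,\sigma^{2N-1}t_n .
$$

Up to a factor bounded independently of $N$, the right side is $t_n^{-\beta_\sigma}$, where

$$
\beta_\sigma=\frac{\log(1/\sigma)-\log\omega}{\log(1/\sigma)+\log\omega}.
$$

As $\sigma\to1$, we have $\log\omega/\log(1/\sigma)\to Q/P$. Thus $\beta_\sigma\to(P-Q)/(P+Q)=1/b$, and we choose $\sigma$ with $\beta_\sigma\le\beta$. $\square$

**Remark** Each of our lower bound instances involves finitely many steps, so it survives small perturbations of the costs. We may mollify each $f_i$, subtract a linear term to keep its minimum at $x_i^\star$, add a tiny quadratic centered there, and rescale. Slow families therefore also exist among the twice differentiable, strongly convex costs of [XB06], with $l$ depending on $n$.

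## 5 Extensions

### 5.1 Time-varying weights

The difference between $\beta^\star(b)$ and $1/b$ comes from edges whose two marginal costs lie on opposite sides of $\nu$. Time-varying weights can keep two such edges in the worst configuration at all times.

**Theorem 4** *Let $b>1$, $0<a<1/b^2$ and $\beta^\star(b)<\beta<1$. There is a $\beta$-slow family with time-varying weights in which every $W(t)$ satisfies (4), has $h\le2ab$, and has spectral gap at least $1/(Cn^3)$.*

**Proof.** Let $p=2/(1+\beta)$ and $\gamma=p-1$. Since $b\rho(\beta)>1$, there is an $s\in(0,1)$ such that $bN_{ij}>D_{ij}$ at $(y_i,y_j)=(1,-s)$. Rearranged, this says

$$
b\int_s^1v^\gamma\,dv+Q(1+s)s^\gamma>P(1+s). \tag{15}
$$

For an integer $m\ge2$, let $\sigma=s^{1/m}$ and $g_m=Q(1+s)$, and let

$$
g_d=P(\sigma^{d-1}-\sigma^d)+Q(\sigma^d-\sigma^{d+1}),\qquad1\le d<m.
$$

As $m\to\infty$, the sum $\sum_{d=1}^mg_d\sigma^{\gamma d}$ tends to the left side of (15). So we can fix $m$ and $\eta\in(0,1/2)$ such that $ab(b+\eta)<1$ and

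$$
\sum_{d=1}^mg_d\sigma^{\gamma d}\ge(1+\eta)g_0,\qquad g_0=P(1+s)+\eta. \tag{16}
$$

The network has $n=2N+2$ nodes $j^+$ and $j^-$, for $0\le j\le N$. Node $j^\pm$ has cost $H_{\sigma^j}(\pm x)$. Time is divided into stages $j=0,\dots,N-m$, of lengths $\ell_j=\lceil\sigma^{-pj}/\eta\rceil$. In stage $j$ we use the weights (13) on the cycle

$$
j^+,\ (j+1)^+,\ \dots,\ (j+m)^+,\ j^-,\ (j+1)^-,\ \dots,\ (j+m)^- .
$$

Every other node $i^\pm$ is joined to $j^\pm$ with symmetric weight $-a\eta/n$. Thus (4) holds, $h\le a(b+\eta)$, and (12) gives the required gap.

Start node $j^+$ at $\sigma^j$, plus an extra $ag_0\sigma^j\ell_j$ if $j<m$. Start node $j^-$ at the negative of this value. Then $x^\star=0$ is optimal and $\|x(0)\|_1$ is bounded. By symmetry, $x_{j^-}=-x_{j^+}$ at all times.

We show by induction on time that $x_{i^+}\ge\sigma^i$ for all $i\ge j$ throughout stage $j$. While this holds, each step of stage $j$ has the following effects.

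- Node $(j+d)^+$ gains at least $ag_d\sigma^j$, for $1\le d\le m$.
- Nodes $i^+$ with $i>j+m$ lose nothing.
- Node $j^+$ loses at most $ag_0\sigma^j$. Here we use that every node $i^+$ has nonnegative marginal cost.

It is therefore enough that node $j^+$ begins stage $j$ with an excess of at least $ag_0\sigma^j\ell_j$ over $\sigma^j$. For $j<m$ this is supplied initially. For $j\ge m$, the preceding $m$ stages supply at least

$$
a\sum_{d=1}^mg_d\sigma^{j-d}\ell_{j-d}\ \ge\ \frac a\eta\,\sigma^{-\gamma j}\sum_{d=1}^mg_d\sigma^{\gamma d}\ \ge\ ag_0\sigma^j\ell_j .
$$

The last step uses (16) and $\ell_j\le(1+\eta)\sigma^{-pj}/\eta$. This completes the induction.

Let $t_n$ be the start of stage $j=N-m$. Then $t_n$ has order $\sigma^{-pj}$, and $F(t_n)\ge ag_0\sigma^{2j}\ell_j$. This bound has order $\sigma^{(2-p)j}$, which is the order of $t_n^{-\beta}$. $\square$

### 5.2 Problems with two resources

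Now let $x_i\in\mathbf R^2$, as in [XB06, §6.2], and let each $f_i$ be convex with 1-Lipschitz gradient. Apply (13) with $b=1$ to both resources:

$$
x_i(t+1)=x_i(t)+a\,\big(y_{i-1}(t)-y_i(t)\big),\qquad y_i(t)=\nabla f_i(x_i(t)). \tag{17}
$$

For one resource, Theorem 1 gives these weights an $O(n^2/t)$ guarantee.

**Theorem 5** *For every $a\in(0,1)$ and every $\beta>0$, there is a $\beta$-slow family with two resources and the fixed weights (17).*

We prescribe a pulse of marginal costs that travels around the ring, growing longer while losing almost none of its cost. At each node the gradient traces a simple closed curve, which is impossible in one dimension. This lets us fit convex costs to the prescribed trajectory.

**Proof.** *The pulse.* Let

$$
Y(v)=\big(\operatorname{sech}^2v-\tanh v\operatorname{sech}v,\ \operatorname{sech}^2v\big),\qquad v\in\mathbf R .
$$

The substitution $\operatorname{sech}v=\sin\theta$, $\tanh v=-\cos\theta$ shows that $Y$ runs once around an ellipse. It starts and ends at the origin, where the tangent direction is $(1,0)$. The norm $\|Y'\|$ is comparable to $\operatorname{sech}v$, and $\|Y\|$ and $\|Y''\|$ are $O(\operatorname{sech}v)$. Also $\int Y\,dv=(2,2)$.

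We choose $K$ large, and then $T$ large in terms of $K$. Constants in $O(\cdot)$ depend only on $a$. Put

$$
\varepsilon=K^{-2},\qquad t_0=\lceil K^4\rceil,\qquad T_i=Te^{i/K^3},\qquad v_i(t)=K\log(t/T_i),
$$

so that $v_{i-1}=v_i+\varepsilon$. For $i\ge0$ and $t\ge t_0$, prescribe

$$
y_i(t)=A_iY(v_i(t)),\qquad A_0=1,\quad A_{i-1}=(1+\mu_i)A_i .
$$

For $i\ge1$, set $x_i(t_0)=y_i(t_0)$, and define $x_i(t)$ by the recursion in (17). Let $\xi_i=x_i-y_i$, and write $\Delta$ for the forward difference in $t$. We choose $\mu_i$ so that

$$
\sum_{t\ge t_0}\Big\langle\frac{y_i(t)+y_i(t+1)}2,\ \Delta\xi_i(t)\Big\rangle=0. \tag{18}
$$

After division by $aA_i^2T_i/K$, this is a linear equation in $\mu_i$. Its coefficients are Riemann sums in $t/T_i$, plus a boundary term that vanishes as $T\to\infty$. Hence, uniformly in $i$, the solution satisfies $1+\mu_i\to I_0/I_\varepsilon$ as $T\to\infty$, where

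$$
I_\varepsilon=\int\langle Y(v),Y(v+\varepsilon)\rangle\,e^{v/K}dv=I_0\Big(1-\frac\varepsilon{2K}+O(\varepsilon^2)\Big).
$$

The expansion follows from Taylor's formula and integration by parts. For $T$ large we obtain

$$
\mu_i=\tfrac12K^{-3}+O(K^{-4}),\qquad A_i^2T_i\ge T\,(T_i/T)^{-O(1/K)}. \tag{19}
$$

*Three estimates.* Fix $i\ge1$, and let $\kappa=a\varepsilon T_i/K$. Since $\Delta v_i\le K^{-3}$ and $\mu_i/\varepsilon=O(1/K)$, Taylor's formula gives

$$
\Delta\xi_i=a(y_{i-1}-y_i)-\Delta y_i=a\varepsilon A_i\big(Y'(v_i)+O(1/K)\operatorname{sech}v_i\big). \tag{20}
$$

Sum this over time, and use $\int_{-\infty}^vY'(w)e^{w/K}dw=Y(v)+O(1/K)$. For $T$ large we get, uniformly in $i$ and $t$,

$$
\xi_i(t)=\kappa\,y_i(t)+O(\kappa A_i/K). \tag{21}
$$

We need a finer estimate of $\xi_i(\infty)=y_i(t_0)+a\sum_t(y_{i-1}-y_i)$. As $T\to\infty$,

$$
\sum_ty_i(t)=\frac{A_iT_i}K\Big(\int Ye^{v/K}dv+o(1)\Big).
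$$

By (19), the ratio of $A_{i-1}T_{i-1}$ to $A_iT_i$ is $1-\frac12K^{-3}+O(K^{-4})$. So for $T$ large,

$$
-\xi_i(\infty)=aA_iT_iK^{-4}\big((1,1)+O(1/K)\big). \tag{22}
$$

*Fitting a cost.* Let $\Gamma$ be the closed polygonal curve in $\mathbf R^2\times\mathbf R^2$ whose vertices are, in order, $(0,0)$, the points $(\xi_i(t),y_i(t))$ for $t\ge t_0$, and $(\xi_i(\infty),0)$. It has finite length. On its first segment $d\xi=0$, and on its closing segment $y=0$. So (18) says that $\oint\langle y,d\xi\rangle=0$.

For two vertices $(\xi',y')$ and $(\xi'',y'')$, let

$$
J=\int\langle y-y',\,d\xi\rangle ,
$$

integrated along $\Gamma$ from the first to the second. Both arcs give the same value. We claim that $J\ge0$.

Fix $\delta\in(0,1)$ such that any two points of the ellipse within distance $\delta$ are joined by an arc on which the tangent turns by at most $\pi/8$.

Suppose first that $\|y''-y'\|\le\delta A_i$, and use the corresponding arc of $\Gamma$. Each increment $dy$ has the direction of a chord of the elliptical arc, and hence of one of its tangents. By (20), each $d\xi$ is within angle $O(1/K)$ of such a tangent. The only exception is the closing segment, where (22) gives the angle $\pi/4+O(1/K)$.

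Thus every $dy$ on the arc has nonnegative inner product with every $d\xi$. This remains true if the arc is traversed backward, since both change sign. As $y-y'$ is the integral of $dy$, we get $J\ge0$.

Suppose instead that $\|y''-y'\|>\delta A_i$. The $y$-component of $\Gamma$ has length $O(A_i)$. Integration by parts and (21) give, for $K$ large,

$$
J=\int\langle\xi''-\xi,\,dy\rangle=\frac\kappa2\|y''-y'\|^2+O(\kappa A_i^2/K)\ge\frac{\kappa\delta^2A_i^2}4 . \tag{23}
$$

This proves the claim.

At each vertex let $G=\int\langle y,d\xi\rangle$, integrated from $(0,0)$. The claim says that $G''\ge G'+\langle y',\xi''-\xi'\rangle$ for any two vertices. Therefore the finite convex function

$$
g(w)=\sup_{\text{vertices}}\big(G+\langle y,w-\xi\rangle\big)
$$

satisfies $g(\xi)=G$ and $y\in\partial g(\xi)$ at every vertex. Define

$$
f_i(x)=\min_w\big(g(w)+\|x-w\|^2/2\big).
$$

This function is convex with 1-Lipschitz gradient. At every vertex, $\nabla f_i(\xi+y)=y$ and $f_i(\xi+y)\ge G$. In particular $\nabla f_i(x_i(t))=y_i(t)$, and $f_i$ has minimum value $0$ at the origin.

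At $t=\lfloor T_i\rfloor$, the vector $y_i/A_i$ is close to $Y(0)=(1,1)$. Applying (23) with first vertex $(0,0)$ gives

$$
f_i\big(x_i(\lfloor T_i\rfloor)\big)\ge\frac{a\delta^2}{4K^3}\,A_i^2T_i . \tag{24}
$$

*Closing the ring.* Choose $t_1\ge t_0$ so that, for $t\ge t_1$, both $-y_0(t)$ and $\Delta y_0(t)$ are within angle $\pi/8$ of $(1,0)$, and $\|\Delta y_0\|=O(K^{-3})\|y_0\|$. For these times set

$$
x_0(t)=a\sum_{s\ge t}y_0(s),\qquad \xi_0=x_0-y_0.
$$

Then $\Delta\xi_0=-ay_0-\Delta y_0$ is within angle $\pi/4$ of $(1,0)$. So the first case of the argument above applies to the whole polygonal arc $(\xi_0(t),y_0(t))$, $t\ge t_1$, which ends at $(0,0)$. It yields a cost $f_0$ with $\nabla f_0(x_0(t))=y_0(t)$ and minimum value $0$ at the origin.

Form a ring from nodes $0,\dots,n-2$ and one more node with $f_{n-1}=0$. Start at time $t_1$, choosing $x_{n-1}(t_1)$ to make the total zero. Since $y_{n-1}=0$, the prescribed sequences are the iterates of (17). The point $x^\star=0$ is optimal.

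For $1\le i\le n-2$ we have $\|x_i(t_1)\|=O(t_1A_i)$, and the $A_i$ decrease geometrically by (19). So the initial distance is bounded independently of $n$.

After $t_n=\lfloor T_{n-2}\rfloor-t_1$ steps, (19) and (24) give $F(t_n)\ge t_n^{-O(1/K)}/C$, with $C$ independent of $n$. Taking $K$ large in terms of $\beta$ completes the proof. $\square$

## 6 Conclusions

With strongly convex costs, the spectral gap gives the same guarantee for all weights. Without strong convexity, the two restrictions of the original center-free method play different roles. Symmetry gives a $1/t$ rate for any number of resources. The sign condition gives it for one resource, and relaxing the sign condition lowers the exponent by the amount quantified in (4) and (5). For two resources, the sign condition does not give any bound of the form (3) with $\beta>0$.

Several cases remain open. For fixed weights and general scalar costs, we have located the exponent only within $[\beta^\star(b),1/b]$, an interval whose endpoints differ by a factor less than $6/5$. We have not determined the exponent for a fixed step size, or for weights that satisfy (4) for no $b$, although Theorem 1 applies whenever (6) holds.

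Our slow weights satisfy the convergence condition of [XB06], but we do not claim that they are optimal for the semidefinite program proposed there. For fixed $b$, condition (4) and the bound on $h$ can be written as linear constraints. They can be added to that program when the lower curvature bounds are unreliable, and Theorems 1 and 2 then give a guarantee for one resource that does not depend on those bounds.

## References

[AP05] E. Audusse and B. Perthame. Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies. *Proceedings of the Royal Society of Edinburgh A*, 135:253–265, 2005.

[CM80] M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Mathematics of Computation*, 34:1–21, 1980.

[DO17] T. T. Doan and A. Olshevsky. Distributed resource allocation on dynamic networks in quadratic time. *Systems & Control Letters*, 99:57–63, 2017.

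[HSS80] Y. C. Ho, L. Servi, and R. Suri. A class of center-free resource allocation algorithms. *Large Scale Systems*, 1:51–62, 1980.

[Kru70] S. N. Kruzhkov. First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik*, 10:217–243, 1970.

[LdF08] H. Lakshmanan and D. P. de Farias. Decentralized resource allocation in dynamic networks of agents. *SIAM Journal on Optimization*, 19:911–940, 2008.

[NOS17] A. Nedić, A. Olshevsky, and W. Shi. Improved convergence rates for distributed resource allocation. arXiv:1706.05441, 2017.

[Roc66] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

[Tad87] E. Tadmor. The numerical viscosity of entropy stable schemes for systems of conservation laws, I. *Mathematics of Computation*, 49:91–103, 1987.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

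[VG25] P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

[XB06] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3):469–488, 2006.

[ZYC19] J. Zhang, K. You, and K. Cai. Distributed dual gradient tracking for resource allocation in unbalanced networks. arXiv:1909.09937, 2019.
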